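# Cape: A *Cap*ped-*E*nvelope Mechanism with Optimal Smooth-Sensitivity Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a pure differentially private mechanism, *Cape*, for any bounded real statistic. Gillenwater and Muñoz Medina proved that the exponential mechanism with their utility function Duff has error above $t$ with probability at most $2e^{-\epsilon\gamma/2}V$. Here $\gamma$ is determined by $t$ and the smooth sensitivity, and $V\ge1$ is a volume ratio that can be infinite. Cape achieves $8e^{\epsilon/2}e^{-2\epsilon\gamma}$ on every dataset. The volume ratio disappears and the exponent is four times larger, and we show that no mechanism has a better exponent. Cape has no tuning parameter, and for medians it runs in linear time after sorting. With a second mechanism, we determine up to a universal constant the best error guarantee expressible through the local modulus of continuity, at all confidence levels at once, in every dimension and norm.

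## 1 Introduction

Many statistics are fragile on a few datasets and stable on the rest. A differentially private (DP) release [7] must protect individuals on all of them, but one would like its error to reflect the dataset at hand. Two methods do this under pure DP. The first adds noise scaled to the smooth sensitivity [15]. It requires a smoothing parameter $\beta$ to be fixed in advance, and its tails are polynomial. The second runs the exponential mechanism (EM) [14], scoring each output by the number of records that must change to produce it [1, 9].

Gillenwater and Muñoz Medina [9] connected the two by bounding the tails of the second method in terms of smooth sensitivity. Their bound contains a volume ratio, which cannot be removed for the EM (Section 6). The EM also reserves half of the privacy budget for its normalizing constant.

Our goal is to remove both losses and find the optimal form of their theorem. Cape uses the same information about the data as their mechanism. It builds a function that changes by a factor of at most $e^\epsilon$ between neighboring datasets, and makes it a density by cutting off its top. We prove that this normalization costs no privacy.

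Sections 2 and 3 give definitions and earlier work. Section 4 defines Cape and states our results, Section 5 gives a sampler, and Section 6 works through two examples. Proofs are in the appendix.

## 2 Definitions

Let $\mathbb S$ be a universe of datasets. Two datasets are **neighbors** if they differ by the insertion or deletion of one record. Let $d$ be the resulting path distance, which we assume finite. Our upper bounds hold for any symmetric neighbor relation.

**Definition 1.** A mechanism $\mathcal M$ is **$\epsilon$-DP** if $P(\mathcal M(S)\in O)\le e^\epsilon P(\mathcal M(S')\in O)$ for all neighbors $S,S'$ and measurable $O$.

For datasets at distance $k$ the factor becomes $e^{\epsilon k}$. This is called *group privacy*.

Let $T$ be a bounded real statistic, with $a=\inf T<b=\sup T$.

**Definition 2.** The **local sensitivity** $\mathsf{LS}(S)$ is the supremum of $|T(S')-T(S)|$ over neighbors $S'$ of $S$. The **$\beta$-smooth sensitivity** is $\mathsf{SS}_\beta(S)=\sup_{S'}e^{-\beta d(S,S')}\mathsf{LS}(S')$.

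**Definition 3.** The **one-sided moduli** of $T$ at $S$ are
$$\omega_S^\pm(k)=\sup_{d(S,S')\le k}\pm\big(T(S')-T(S)\big),$$
and the **local modulus** is $\omega_S=\max(\omega_S^+,\omega_S^-)$.

Summing local sensitivities along a path, as in [9], gives
$$\omega_S(k)\le \mathsf{SS}_\beta(S)\sum_{i=0}^{k-1}e^{\beta i}\le \mathsf{SS}_\beta(S)\,\frac{e^{\beta k}-1}{\beta}.\tag{1}$$

The utility function Duff is $u_d(x,S)=-\min\{d(S,S'):T(S')=x\}$. The EM samples with density proportional to $e^{\epsilon u_d(x,S)/2}$. For $t>0$, define $\beta^*$ and $\gamma=\gamma(S,t)$ by
$$\frac{\mathsf{SS}_{\beta^*}(S)}{\beta^*}=\frac t{e-1},\qquad \gamma=\frac1{2\beta^*}.$$
The result we improve is the following, where $\lambda$ is Lebesgue measure.

**Proposition 1** ([9, Theorem 1]). *Let $H_\gamma=\{x:u_d(x,S)\ge-\gamma\}$. The output $X$ of the EM with Duff satisfies*
$$P(|X-T(S)|>t)\le 2e^{-\epsilon\gamma/2}\,\frac{b-a}{\lambda(H_\gamma)}.$$

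## 3 Related work

The EM with Duff is also called the inverse sensitivity mechanism. It appears in Johnson and Shmatikov [13]. Asi and Duchi [1] analyzed it through the local modulus and introduced a version smoothed at a preset radius $\rho$. For statistics in a ball of radius $R$ in $\mathbb R^m$, Asi, Ullman and Zakynthinou [2] show that with probability $1-\eta$ this version has error at most
$$\omega_S\Big(\tfrac2\epsilon\big(m\ln(1+R/\rho)+\ln(1/\eta)\big)\Big)+\rho.\tag{2}$$
Hopkins et al. [12] obtained the same transformation independently. Durfee's piecewise Laplace mechanism [6] dominates the unsmoothed version for sample-monotone statistics. It is still an EM, and its density decays by $e^{-\epsilon/2}$ per changed record. The signed distance that we use below comes from Durfee [5].

Smooth sensitivity is due to Nissim, Raskhodnikova and Smith [15], and Bun and Steinke [4] found further noise distributions for it. The PolyPlace noise of Hladík and Tětek [11] allows any fixed $\beta<\epsilon$ and has tails of order $(1+\beta t/\mathsf{SS}_\beta)^{-\epsilon/\beta}$. Those authors name the EM's factor of two as a reason to prefer smooth sensitivity. Yamamoto and Shibuya [16] give more distributions, again for a fixed $\beta$. Cape attains the PolyPlace decay for all $\beta<\epsilon$ simultaneously. To our knowledge, no earlier mechanism combines this adaptivity with the full exponent $\epsilon$.

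Our second mechanism starts from a supremum of densities discounted by dataset distance. That device is used by Borgs et al. [3] and Fitzsimons [8], who pay a factor of two in privacy to normalize it. Our lower bounds use standard group-privacy and packing arguments [10].

## 4 Cape: the capped-envelope mechanism

For $z\in(a,b)$, define the signed distance to the threshold $z$:
$$\sigma_S(z)=\begin{cases}\min\{d(S,S'):T(S')\ge z\}-\tfrac12,& z>T(S),\\[2pt] \tfrac12-\min\{d(S,S'):T(S')<z\},& z\le T(S).\end{cases}$$
This function is determined by $u_d(\cdot,S)$. For $y\in[a,b]$ let
$$A_S(y)=\int_y^b e^{-\epsilon\sigma_S(z)}\,dz,\qquad B_S(y)=\int_a^y e^{\epsilon\sigma_S(z)}\,dz.$$

**Definition 4.** The **envelope** of $S$ is
$$g_S(x)=\min\Big\{\inf_{y<x}\frac{A_S(y)}{(x-y)^2},\ \inf_{y>x}\frac{B_S(y)}{(y-x)^2}\Big\},$$
where $y$ ranges over $[a,b]$ and $\inf\emptyset=\infty$. **Cape** outputs a sample from the density $\min(g_S,h_S)$, where the **cap** $h_S$ is the smallest number for which this function has integral 1.

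Intuition: $A_S(y)$ measures the outputs above $y$, discounted by how hard they are to reach. The envelope allows mass at most $A_S(y)/u$ beyond $y+u$, and capping only lowers it. The inverse-square decay has a second effect: the flat top carries at least as much mass as the tails. So if the envelope rises by $e^\epsilon$, the cap needs to fall by at most $e^\epsilon$.

### 4.1 Instantiations

**Medians.** Take the lower median of points in $[a,b]$, with $T(\emptyset)=a$. Let $n_-(z)$ and $n_+(z)$ count the points that are $<z$ and $\ge z$. Then $T(S)\ge z$ exactly when $n_+(z)>n_-(z)$, so
$$\sigma_S(z)=n_-(z)-n_+(z)+\tfrac12.$$

**Means.** From a dataset of size $n$, any mean is reachable in $n+1$ changes. Hence $\sigma_S$ is a monotone step function with at most $2n+2$ values.

### 4.2 Utility bounds

Our main theorem makes no assumption on the dataset and no continuity assumption on $T$.

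**Theorem 1.** *For every $\epsilon>0$, Cape is well defined and $\epsilon$-DP. Let $X$ be its output on $S$. For $\eta\in(0,1)$, let $K$ be the integer nearest to $(\ln(1/\eta)+E)/\epsilon$, where $E$ is a standard exponential variable. Then*
$$P\big(X-T(S)>\mathbb E\,\omega_S^+(K)\big)\le\eta,\qquad P\big(T(S)-X>\mathbb E\,\omega_S^-(K)\big)\le\eta.$$

In words, the error is at most the average effect of changing $\ln(1/\eta)/\epsilon$ records plus an exponentially distributed number more. Compared with (2), the factor 2, the range term and the radius $\rho$ are gone. The range matters only through the modulus itself.

**Corollary 1.** *For every $S$, $t>0$ and $\beta\in(0,\epsilon)$,*
$$P(|X-T(S)|>t)\le 2e^{\epsilon/2}\Big[\Big(1-\frac\beta\epsilon\Big)\Big(1+\frac{\beta t}{\mathsf{SS}_\beta(S)}\Big)\Big]^{-\epsilon/\beta}.\tag{3}$$
*With $\gamma$ as in Proposition 1,*
$$P(|X-T(S)|>t)\le 8e^{\epsilon/2}\,e^{-2\epsilon\gamma}.\tag{4}$$
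*Moreover, $\mathbb E(X-T(S))^2\le72e^{\epsilon/2}\,\mathsf{SS}_{\epsilon/3}(S)^2/\epsilon^2$.*

Inverting (4), with probability at least $1-\eta$ the error is at most $(e-1)\mathsf{SS}_\beta(S)/\beta$ for $\beta=\epsilon/(\ln(8/\eta)+\epsilon/2)$. The corresponding corollary of [9] needs the hypothesis $\lambda(H_t)\ge Ct$.

These exponents cannot be improved.

**Proposition 2.** *Let $\epsilon>0$.*

*(a) For every $\gamma>0$ there are a bounded statistic $T$, a number $t>0$, and two datasets with $\gamma(S,t)=\gamma$, such that every $\epsilon$-DP mechanism satisfies, on one of the two,*
$$P(|\mathcal M(S)-T(S)|>t)\ge\tfrac12e^{-2\epsilon}\,e^{-2\epsilon\gamma}.$$

*(b) Let $T$ be any bounded statistic, and let $\mathcal M$ be $\epsilon$-DP with $P(\mathcal M(S')\ge T(S'))\ge\frac12$ for all $S'$. Then $P(\mathcal M(S)-T(S)\ge\omega_S^+(k))\ge\frac12e^{-\epsilon k}$ for every $S$ and $k$.*

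By (a), inequality (4) is the best possible bound in terms of $\gamma$, up to a factor $16e^{5\epsilon/2}$ in the probability. By (b), no median-unbiased mechanism improves the leading term $\ln(1/\eta)/\epsilon$ on any dataset. Cape itself need not be median-unbiased.

### 4.3 The optimal error in every dimension

Now let $T$ be a bounded statistic with values in $\mathbb R^m$, under any norm, and put $\omega_S(k)=\sup_{d(S,S')\le k}\|T(S')-T(S)\|$. For a bounded nondecreasing sequence $\omega$ with $\omega(0)=0$, define
$$\Psi_\omega(\eta)=\sup_{k\ge0}\ \omega(k)\,\min\Big\{1,\Big(\frac{e^{-\epsilon k}}\eta\Big)^{1/m}\Big\}.$$

**Theorem 2.** *There is a universal constant $C$ such that the following hold for every $m$, every norm and every $0<\epsilon\le m$.*

*(a) Every bounded $T$ has an $\epsilon$-DP mechanism such that, for all $S$ and all $\eta\in(0,1)$,*
$$P\big(\|\mathcal M(S)-T(S)\|>C\,\Psi_{\omega_S}(\eta)\big)\le\eta.$$

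*(b) For every $\omega$ and $\eta\in(0,\frac12)$, there is a bounded $T$ such that every $\epsilon$-DP mechanism has a dataset $S$ with $\omega_S\le\omega$ and*
$$P\big(\|\mathcal M(S)-T(S)\|\ge\Psi_\omega(\eta)/100\big)>\eta.$$

Thus $\Psi_\omega(\eta)$ is, up to constants, the best error that can be promised from the information $\omega_S\le\omega$. One mechanism attains it without being told $\omega$ or $\eta$. The lower bound is a worst case over statistics, and a particular statistic may be easier.

If $\|T\|\le R$, then for every $\rho\le 2R$,
$$\Psi_{\omega_S}(\eta)\le\max\Big\{\omega_S\Big(\tfrac1\epsilon\big(m\ln(2R/\rho)+\ln(1/\eta)\big)\Big),\ \rho\Big\}.$$
Up to the factor $C$, this gives (2) for all $\rho$ at once and without the leading 2 inside the modulus. By (1), we also have $\Psi_{\omega_S}(\eta)\le\eta^{-\beta/\epsilon}\,\mathsf{SS}_\beta(S)/\beta$ for all $\beta\le\epsilon/m$. For $m=1$ this includes the endpoint $\beta=\epsilon$, which both (3) and PolyPlace exclude.

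Our value of $C$ is very large, and we claim no efficient sampler for Theorem 2.

## 5 Sampling algorithms

We return to Cape and drop the subscript $S$. For $\rho>0$ let
$$R(\rho)=\min_{y\in[a,b]}\big(y+\rho\sqrt{A(y)}\big),\qquad L(\rho)=\max_{y\in[a,b]}\big(y-\rho\sqrt{B(y)}\big),\qquad W=R-L.$$
Definition 4 gives
$$\{x:g(x)\ge\rho^{-2}\}=[L(\rho),R(\rho)],\tag{5}$$
where the interval is empty if $W(\rho)<0$. We sample a level and then a point of its level set.

Suppose $\sigma$ is a step function with breakpoints $a=z_0<\dots<z_N=b$. On each step $\sqrt A$ and $\sqrt B$ are concave, so the extrema defining $R$ and $L$ occur at breakpoints. Each of $R$ and $L$ is therefore an envelope of $N+1$ lines with sorted slopes, and a single stack scan computes it.

> **Algorithm 1: Sampling from Cape**
> 1. Compute all $A(z_i)$ and $B(z_i)$ by partial sums, and then the piecewise linear functions $R$, $L$ and $W$.
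> 2. Find the largest $\rho_0$ with $\int_{\rho_0}^\infty2W(\rho)\rho^{-3}\,d\rho=1$.
> 3. Draw $\rho\ge\rho_0$ with density $2W(\rho)\rho^{-3}$.
> 4. Return a uniform point of $[L(\rho),R(\rho)]$.

Appendix A.3 shows that $W>0$ on $[h^{-1/2},\infty)$, so $\rho_0=h^{-1/2}$. The output density at $x$ is
$$\int_{\rho_0}^\infty2\rho^{-3}\,\mathbf 1\big(g(x)\ge\rho^{-2}\big)\,d\rho=\min(g(x),h).$$
On a linear piece of $W$, the integral in step 2 is quadratic in $1/\rho_0$. Steps 2 and 3 therefore each need one scan and one quadratic equation. Given $\sigma$, the cost is $O(N)$ operations in exact real arithmetic. For medians the total is $O(n\log n)$, including the sort.

## 6 Worked comparisons

The following comparisons are calculations. We report no numerical experiments.

**A median with ties.** Let $[a,b]=[-1,1]$ and let $S$ consist of $n$ zeros, so that $\mathsf{SS}_\beta(S)\le2e^{-\beta(n-1)}$. Duff equals $-n$ on $[-1,0)$ and $-n-1$ on $(0,1]$. The EM thus errs by more than $\frac12$ with probability $\frac12$ for every $n$, although $\gamma(S,\frac12)\to\infty$. A bound like (4) therefore requires a change of mechanism. For Cape, Theorem 1 gives
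$$P(|X|>t)\le 2e^{-\epsilon(n-1/2)}/t.$$

**Constant sensitivity.** If $\omega_S(k)\le k\Delta$, Theorem 1 bounds each one-sided $(1-\eta)$-quantile of the error by
$$\Delta\Big(\frac{\ln(1/\eta)+1}\epsilon+\frac12\Big).$$
The leading term matches the Laplace mechanism with global sensitivity $\Delta$. When $\omega_S^\pm(k)=k\Delta$ up to the ends of the range, the piecewise Laplace mechanism is a truncated Laplace distribution of scale $2\Delta/\epsilon$ [6]. For a wide range, its leading term is twice as large.

We do not claim that Cape wins at every confidence level. For constant $\eta$, its flat top can cost a constant factor.

## 7 Conclusion

The optimal form of the tail bound of [9] is $e^{-2\epsilon\gamma}$, up to a factor depending only on $\epsilon$, and Cape attains it on every dataset. In all dimensions, $\Psi_\omega$ describes the best guarantee available from the local modulus. It remains open to attain Theorem 2 with a small constant and an efficient sampler.

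## Broader impact

Cape lets an analyst adapt to the data without choosing a smoothing parameter, a choice that can leak information if it is made after inspecting the data. Our privacy proofs assume exact arithmetic, so a floating-point implementation would need its own analysis.

## A Additional proofs

### A.1 Sensitivity of the envelope

**Lemma 1.** *The function $\sigma_S$ is finite and nondecreasing. For neighbors $S,S'$ we have $g_{S'}\le e^\epsilon g_S$.*

*Proof.* For $z\in(a,b)$, the sets $\{T\ge z\}$ and $\{T<z\}$ are nonempty. As $z$ increases, the first shrinks and the second grows. This gives the first claim.

If $S$ and $S'$ lie in the same set, their distances to the other set differ by at most 1. Otherwise both distances equal 1, and the signed distances are $\frac12$ and $-\frac12$. Hence $|\sigma_S-\sigma_{S'}|\le1$. It follows that $A_{S'}\le e^\epsilon A_S$ and $B_{S'}\le e^\epsilon B_S$, which gives the second claim. ∎

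### A.2 Width of the level sets

**Lemma 2.** *For every $S$ there is $\rho_*>0$ such that $W(\rho_*)\ge\rho_*^2$ and $W(\rho)/\rho$ is nonincreasing on $[\rho_*,\infty)$.*

*Proof.* The maps $A,B:[a,b]\to[0,\infty]$ are continuous, finite and positive on $(a,b)$, and satisfy $A(b)=B(a)=0$. Hence $R$ and $L$ take values in $[a,b]$. The functions $R$ and $-L$ are concave and nondecreasing, and so they are continuous on $(0,\infty)$. Also $W\to a-b<0$ as $\rho\to0$, and $W\to b-a>0$ as $\rho\to\infty$.

Therefore $W(\rho)/\rho$ attains a positive maximum. Let $\rho_*$ be its smallest maximizer. By concavity, each set $\{\rho:W(\rho)\ge c\rho\}$ is an interval, so $W(\rho)/\rho$ is nonincreasing after $\rho_*$. It remains to prove $W(\rho_*)\ge\rho_*^2$.

*Optimal pairs.* Call $(y,y')$ *optimal at $\rho$* if $y$ attains $R(\rho)$ and $y'$ attains $L(\rho)$. For such a pair, the affine function
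$$r\mapsto y-y'+r\big(\sqrt{A(y)}+\sqrt{B(y')}\big)$$
dominates $W$ and equals it at $\rho$. Thus
$$\frac{W(\rho_*)}{\rho_*}-\frac{W(\rho)}\rho\le(y-y')\Big(\frac1{\rho_*}-\frac1\rho\Big).$$
It follows that $y<y'$ when $\rho<\rho_*$, and that $y\ge y'$ when $\rho>\rho_*$.

*An inequality for $y<y'$.* Let $(y,y')$ be optimal at any $\rho$, with $y<y'$, and write $R=R(\rho)$ and $L=L(\rho)$. For all $z\in[a,b]$ we have $\rho^2A(z)\ge(R-z)_+^2$, with equality at $y$. Likewise $\rho^2B(z)\ge(z-L)_+^2$, with equality at $y'$. The integrands defining $A$ and $B$ are reciprocal, so Cauchy–Schwarz gives
$$(y'-y)^2\le\big(A(y)-A(y')\big)\big(B(y')-B(y)\big)\le\frac4{\rho^4}\int_y^{y'}(R-z)_+\,dz\int_y^{y'}(z-L)_+\,dz.$$
With $Z$ uniform on $[y,y']$, this says
$$\rho^4\le4\,\mathbb E(R-Z)_+\,\mathbb E(Z-L)_+.\tag{6}$$

*Passing to $\rho_*$.* Optimality and (6) are preserved under limits, with $Z$ a point mass if the interval degenerates. By compactness, letting $\rho\uparrow\rho_*$ gives an optimal pair $y_1\le y_1'$ at $\rho_*$ that satisfies (6). Letting $\rho\downarrow\rho_*$ gives an optimal pair $y_2\ge y_2'$. From now on $R$ and $L$ are evaluated at $\rho_*$. We have $y_1\le R$ and $L\le y_2'\le y_2\le R$.

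If $y_1\ge L$, then $[y_1,y_1']$ has its left endpoint in $[L,R]$. Otherwise $y_1<L\le y_2'$. In that case $(y_1,y_2')$ is optimal, satisfies (6), and has its right endpoint in $[L,R]$.

Inequality (6) is invariant under the reflection $Z\mapsto L+R-Z$. So in both cases it holds for an interval whose right endpoint $y'$ lies in $[L,R]$. Let $\ell$ be its length, $p=y'-L$ and $q=R-y'$. Then $\mathbb E(R-Z)_+=q+\ell/2$.

- If $\ell\le p$, the right side of (6) is $4(q+\ell/2)(p-\ell/2)\le(p+q)^2$.
- If $\ell>p$, it is $4(q+\ell/2)\,p^2/(2\ell)\le2pq+p^2\le(p+q)^2$.

Since $p+q=W(\rho_*)$, we conclude that $\rho_*^2\le W(\rho_*)$. ∎

### A.3 Proof of Theorem 1

*Existence of the cap.* The envelope vanishes outside $[a,b]$. Put $\Lambda(v)=\lambda\{g_S\ge v\}$ and
$$F_S(h)=\int\min(g_S,h)=\int_0^h\Lambda(v)\,dv.$$
This function is continuous and nondecreasing, with $F_S(0)=0$. By (5) and Lemma 2, $F_S(\rho_*^{-2})\ge W(\rho_*)\rho_*^{-2}\ge1$. So $h_S$ exists and $h_S\le\rho_*^{-2}$. In particular $W>0$ on $[h_S^{-1/2},\infty)$.

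*Privacy.* For $v\le h_S$ we have $\Lambda(v)=W(v^{-1/2})$. Lemma 2 then gives $\Lambda(\tau^2v)\le\Lambda(v)/\tau$ for $0<\tau\le1$. Therefore
$$F_S(\tau^2h_S)=\tau^2\int_0^{h_S}\Lambda(\tau^2v)\,dv\le\tau.$$
For a neighbor $S'$ and $\tau<1$, Lemma 1 yields
$$F_{S'}(\tau^2e^{-\epsilon}h_S)\le e^\epsilon F_S\big((\tau e^{-\epsilon})^2h_S\big)\le\tau<1.$$
Hence $h_{S'}\ge e^{-\epsilon}h_S$. Since also $g_{S'}\ge e^{-\epsilon}g_S$, we get $\min(g_{S'},h_{S'})\ge e^{-\epsilon}\min(g_S,h_S)$. This is $\epsilon$-DP.

*Utility.* For $y\in[a,b]$ and $u>0$,
$$P(X>y+u)\le\int_{y+u}^\infty\frac{A_S(y)}{(x-y)^2}\,dx=\frac{A_S(y)}u.$$
Let $w=e^{-\epsilon\sigma_S}$. Choose $y\in[T(S),b]$ such that $w\ge\eta$ on $(T(S),y)$ and $w\le\eta$ on $(y,b)$. Take $u=A_S(y)/\eta$, or use $X\le b$ if $y=b$. With probability at least $1-\eta$,
$$X-T(S)\le y-T(S)+\frac{A_S(y)}\eta=\int_{T(S)}^b\min\Big(1,\frac{w(z)}\eta\Big)\,dz.$$
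For $z\in(T(S),b)$, the integer $k=\sigma_S(z)+\frac12$ is the distance from $S$ to $\{T\ge z\}$. So
$$\min\Big(1,\frac{w(z)}\eta\Big)=P(K\ge k)\le P\big(\omega_S^+(K)\ge z-T(S)\big).$$
The integral is therefore at most $\mathbb E\,\omega_S^+(K)$.

For $z\in(a,T(S))$ we have $1/w(z)=e^{-\epsilon(k-1/2)}$, where $k$ is the distance from $S$ to $\{T<z\}$. The same argument with $B_S$ and $1/w$ bounds the lower tail. ∎

### A.4 Proof of Corollary 1

Since $K\le\frac12+(\ln(1/\eta)+E)/\epsilon$, inequality (1) gives
$$\mathbb E\,\omega_S(K)\le\frac{\mathsf{SS}_\beta(S)}\beta\Big(\frac{e^{\beta/2}\eta^{-\beta/\epsilon}}{1-\beta/\epsilon}-1\Big).$$
Choose $\eta$ so that the right side equals $t$. Then $2\eta$ is the right side of (3). If $\eta\ge1$ there is nothing to prove, and otherwise Theorem 1 applies.

For $\beta\le\epsilon/2$ we have $(1-\beta/\epsilon)^{-\epsilon/\beta}\le4$, so
$$P(|X-T(S)|>t)\le8e^{\epsilon/2}\big(1+\beta t/\mathsf{SS}_\beta(S)\big)^{-\epsilon/\beta}.\tag{7}$$
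At $\beta=\beta^*$ the parenthesis equals $e$, and $\epsilon/\beta^*=2\epsilon\gamma$. This proves (4) when $\beta^*\le\epsilon/2$. Otherwise the right side of (4) exceeds $8e^{-2}>1$.

Finally, integrating (7) against $2t\,dt$ gives
$$\mathbb E(X-T(S))^2\le\frac{16e^{\epsilon/2}\,\mathsf{SS}_\beta(S)^2}{(\epsilon-\beta)(\epsilon-2\beta)}\qquad(\beta<\epsilon/2).$$
Take $\beta=\epsilon/3$. ∎

### A.5 Proof of Proposition 2

(a) Put $\beta=1/(2\gamma)$, $t=(e-1)/\beta$ and $k=\lceil1/\beta\rceil+1$. Define
$$T(S)=\sum_{0\le i<\min(|S|,2k)}e^{\beta\min(i,\,2k-1-i)}.$$
Choose nested datasets $S_0\subset S_k\subset S_{2k}$ of sizes $0$, $k$ and $2k$. A dataset of size $j$ has local sensitivity at most $e^{\beta\min(j,|2k-j|)}$, with equality for $j=0$ and $j=2k$. So $\mathsf{SS}_\beta=1$ at both $S_0$ and $S_{2k}$, and both have $\gamma(S,t)=\gamma$.

The three values of $T$ are $0$, $\tau$ and $2\tau$, where
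$$\tau=\frac{e^{\beta k}-1}{e^\beta-1}\ge\frac{e^{1+\beta}-1}{\beta e^\beta}>t.$$
One of the events $\{\mathcal M\ge\tau\}$ and $\{\mathcal M\le\tau\}$ has probability at least $\frac12$ on $S_k$. By group privacy, it has probability at least $\frac12e^{-\epsilon k}$ on $S_0$ or $S_{2k}$, respectively, where it means an error above $t$. Finally, $k\le2\gamma+2$.

(b) If $d(S,S')\le k$, group privacy gives $P(\mathcal M(S)\ge T(S'))\ge\frac12e^{-\epsilon k}$. Let $T(S')$ increase to $T(S)+\omega_S^+(k)$. ∎

### A.6 Proof of Theorem 2(a)

We may assume that $T$ is not constant. Normalize Lebesgue measure so that the unit ball has volume 1, and set
$$\beta=\epsilon/m\le1,\qquad c=10^4,\qquad\kappa=6\cdot10^{10},\qquad\delta=10^{-13m}.$$
Define the scale
$$s(S)=\sup_{k\ge0}e^{-\beta k}\operatorname{diam}\{T(S'):d(S,S')\le k\}\in(0,\infty).$$
It changes by a factor of at most $e^\beta$ between neighbors, and $\Psi_{\omega_S}(1)\le s(S)\le2\Psi_{\omega_S}(1)$. Throughout, $\tilde S$ is a neighbor of $S$, $s=s(S)$ and $\tilde s=s(\tilde S)$.

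The density will be a small multiple of an envelope with the right tails, plus a bump near $T(S)$ that supplies the missing mass.

**Step 1: the envelope.** Let
$$G_S(x)=\sup\big\{e^{-\epsilon d(S,S')}s(S')^{-m}:\ \|x-T(S')\|<\kappa s(S')\big\},$$
with $\sup\emptyset=0$. This function is lower semicontinuous, and $G_S\le e^\epsilon G_{\tilde S}$. Since $s(S')\ge e^{-\beta d(S,S')}s$,
$$G_S(x)\le s^{-m},\quad\text{with equality if }\|x-T(S)\|<\kappa s.\tag{8}$$

Fix $\eta\in(0,1]$, and write $\Psi=\Psi_{\omega_S}(\eta)$ and $\theta=\eta^{1/m}\Psi$. By definition,
$$\omega_S(k)\le\max(\Psi,\theta e^{\beta k})\quad\text{for all }k.\tag{9}$$
Suppose $t=\|x-T(S)\|>4\kappa\Psi$. Let $S'$ satisfy $\|x-T(S')\|<\kappa s(S')$, and put $n=d(S,S')$. We claim that
$$e^{-\beta n}/s(S')\le8\kappa^2\theta/t^2.$$

*Case $s(S')\ge t/(2\kappa)$.* By (9),
$$s(S')\le2\sup_je^{-\beta j}\omega_S(n+j)\le2\max(\Psi,\theta e^{\beta n}).$$
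Since $s(S')>2\Psi$, we get $e^{-\beta n}\le2\theta/s(S')$, and the claim follows.

*Case $s(S')<t/(2\kappa)$.* Then $\|T(S')-T(S)\|>t/2$. On a shortest path $S=S_0,\dots,S_n=S'$, let $i$ be the first index with $\|T(S_i)-T(S)\|>t/4$. As $t/4>\Psi$, (9) gives $e^{-\beta i}\le4\theta/t$. Also $\|T(S_{i-1})-T(S')\|>t/4$, so $s(S')\ge e^{-\beta(n-i+1)}t/4$. Hence $e^{-\beta n}/s(S')\le16e\theta/t^2$, and the claim follows.

Thus $G_S(x)\le\eta(8\kappa^2\Psi/t^2)^m$. Using $\int_{\|z\|>t}\|z\|^{-2m}dz=t^{-m}$, we obtain
$$\int_{\|x-T(S)\|>4\kappa\Psi}G_S\le\eta(2\kappa)^m.\tag{10}$$
Taking $\eta=1$ and using (8) inside the ball,
$$Z_S:=\delta\int G_S\le\delta\big((4\kappa)^m+(2\kappa)^m\big)\le\delta(6\kappa)^m\le0.04.\tag{11}$$

**Step 2: a stable distance to $T(S)$.** We use a variant of McShane's extension formula:
$$D_S(x)=\sup_{S'}\Big[\|x-T(S')\|-2s\big(e^{\beta d(S,S')}-1\big)\Big].$$
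A term with $d(S,S')=k$ is at most $\|x-T(S)\|+s(2-e^{\beta k})$. So only terms with $e^{\beta k}\le2$ matter, and
$$\|x-T(S)\|\le D_S(x)\le\|x-T(S)\|+s.\tag{12}$$
Replacing $S$ by $\tilde S$ raises the penalty of such a term by at most
$$2se^\beta(e^{\beta(k+1)}-1)-2s(e^{\beta k}-1)\le4s(e^{2\beta}-1)\le26\beta s.$$
So $D_S\le D_{\tilde S}+26\beta s$. Exchanging the two datasets,
$$D_{\tilde S}\le D_S+26\beta\tilde s.\tag{13}$$
For $\mu>0$ write $x_\mu=T(S)+\mu(x-T(S))$. Then
$$D_S(x_\mu)\le\mu D_S(x)+(1-\mu)_+\,s.\tag{14}$$
For $\mu\le1$ this follows from convexity of $D_S$ and (12). For $\mu\ge1$ it follows from (12) and the fact that $D_S$ is 1-Lipschitz.

**Step 3: the mechanism.** Let $\phi(v)=\max(1,v)^{-3/2}$. For $r>1$ define
$$p_{S,r}(x)=\Big(\frac{\phi(D_S(x)/(rs))}{cs}\Big)^m,\qquad q_{S,r}=\big(p_{S,r}-\delta s^{-m}\big)_+,\qquad Q_S(r)=\int q_{S,r}.$$
The function $Q_S$ is positive and continuous. By (14) and the substitution $x\mapsto x_\mu$,
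$$Q_S(\mu r)\ge\mu^mQ_S(r)\qquad(\mu\ge1).\tag{15}$$
By (12) and $\int\phi(\|z\|)^m\,dz=3$,
$$(1-10^{-9m})\Big(\frac{r-1}c\Big)^m\le Q_S(r)\le3\Big(\frac rc\Big)^m.$$
Together with (11), this shows that a unique $r_S\in[c/4,2c]$ satisfies $Z_S+Q_S(r_S)=1$. Write $p_S$ and $q_S$ for the functions at $r=r_S$. The mechanism samples from
$$f_S=\delta G_S+q_S.$$

If $q_S(x)>0$, then $\|x-T(S)\|\le D_S(x)<10^6r_Ss\le2\cdot10^{10}s$. Since $\|T(S)-T(\tilde S)\|\le es$ and $s\le e\tilde s$,
$$q_S(x)>0\ \Longrightarrow\ \|x-T(S)\|<\kappa s\ \text{ and }\ \|x-T(\tilde S)\|<\kappa\tilde s.\tag{16}$$
Because $s\le2\Psi_{\omega_S}(\eta)$, the bump $q_S$ vanishes on the region in (10). That region therefore has probability at most $\delta\eta(2\kappa)^m\le\eta$. This is the accuracy claim, with $C=4\kappa$.

**Step 4: $r_S$ varies slowly.** Take $\mu=\tilde s/s$ and $r=r_S$. By (13), (14) and $(s-\tilde s)_+\le2\beta\tilde s$,
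$$\frac{D_{\tilde S}(x_\mu)}{r\tilde s}\le\frac{D_S(x)}{rs}+\frac{28\beta}r\le e^{\beta/8}\max\Big(1,\frac{D_S(x)}{rs}\Big).$$
Hence $q_{\tilde S,\,e^{\beta/8}r}(x_\mu)\ge\mu^{-m}q_{S,r}(x)$. Integrating gives $Q_{\tilde S}(e^{\beta/8}r)\ge Q_S(r)$. By (15) and (11),
$$Z_{\tilde S}+Q_{\tilde S}(e^{\beta/4}r)\ge e^{-\epsilon}Z_S+e^{\epsilon/8}Q_S(r)\ge1-0.04\epsilon+0.96\,\epsilon/8>1.$$
So $r_{\tilde S}\le e^{\beta/4}r_S$, and by symmetry $r_S\le e^{\beta/4}r_{\tilde S}$.

**Step 5: privacy.** We first show that $p_S\le e^\epsilon p_{\tilde S}$. Note that
$$c\,p_S(x)^{1/m}=\min\Big\{\frac1s,\ s^{1/2}\Big(\frac{r_S}{D_S(x)}\Big)^{3/2}\Big\}.$$
If $D_{\tilde S}(x)\le r_{\tilde S}\tilde s$, then $p_{\tilde S}(x)=(c\tilde s)^{-m}\ge e^{-\epsilon}p_S(x)$.

Otherwise $D_{\tilde S}(x)>2500\tilde s$, and (13) gives
$$D_S(x)\ge(1-0.011\beta)D_{\tilde S}(x)\ge e^{-\beta/12}D_{\tilde S}(x).$$
Comparing the second terms of the minima,
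$$\Big(\frac{p_S(x)}{p_{\tilde S}(x)}\Big)^{1/m}\le e^{\beta/2}\big(e^{\beta/4}e^{\beta/12}\big)^{3/2}=e^\beta.$$
This proves $p_S\le e^\epsilon p_{\tilde S}$.

If $q_S(x)=0$, then $f_S(x)=\delta G_S(x)\le e^\epsilon f_{\tilde S}(x)$. If $q_S(x)>0$, then (8) and (16) give $f_S(x)=p_S(x)$ and $f_{\tilde S}(x)\ge p_{\tilde S}(x)$. In both cases $f_S(x)\le e^\epsilon f_{\tilde S}(x)$. ∎

### A.7 Proof of Theorem 2(b)

Assume $\Psi_\omega(\eta)>0$, since otherwise the claim is trivial. Choose $k\ge1$ whose term in the supremum is at least $\Psi_\omega(\eta)/2$, and put $\Delta=\omega(k)$.

Records are points in the ball of radius $\Delta/2$ about the origin. Let $T(S)$ be the strict majority element of $S$, or $0$ if there is none. Write $S_{x,j}$ for $j$ copies of $x$. Fewer than $k$ changes cannot alter $T(S_{x,k})=x$, and the range of $T$ has diameter $\Delta$. So $\omega_{S_{x,k}}\le\omega$.

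Let $j$ be the smallest integer in $[0,k]$ with $e^{-\epsilon(k-j)}>2\eta$. It exists because $\eta<\frac12$. By minimality, $2e^{\epsilon j}\le4e^\epsilon\max(1,\eta e^{\epsilon k})$. Since $\epsilon\le m$,
$$r:=\frac\Delta4\big(2e^{\epsilon j}\big)^{-1/m}\ge\frac{\Psi_\omega(\eta)}{32e}\ge\frac{\Psi_\omega(\eta)}{100}.$$

Take a maximal set of records with pairwise distances at least $2r$. By comparing volumes, it has at least $(\Delta/(4r))^m=2e^{\epsilon j}$ points. The open balls of radius $r$ around them are disjoint. One of these balls, with center $x$, therefore has probability at most $\frac12e^{-\epsilon j}$ under $\mathcal M(\emptyset)$.

By group privacy, that ball has probability at most $\frac12$ under $\mathcal M(S_{x,j})$. Applying group privacy to its complement,
$$P\big(\|\mathcal M(S_{x,k})-x\|\ge r\big)\ge\tfrac12e^{-\epsilon(k-j)}>\eta.\qquad∎$$
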